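\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\ov}{\overline}
\newcommand{\stp}{\stackrel{P}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}

\title{Tail index inference under arbitrary Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one sample of $n$ observations with tail index $\alpha$, linked by a Gaussian copula with an arbitrary $n\times n$ correlation matrix. No stationarity, mixing or decay of correlations is assumed. If the correlations are at most $r<1$, we prove that the empirical tail above any intermediate order statistic is asymptotically a mixture of Pareto tails with indices in $[\alpha,\alpha/(1-r)]$, and that no smaller closed family has this property. Such dependence can therefore hide a heavy tail but cannot exaggerate one, and the Hill plot is flat on almost every scale whether or not its height is correct. Without any bound on the correlations, the Hill estimator at a high threshold is consistent if and only if the average correlation among the observations it uses tends to zero. Whenever it has a non-random limit, its relative bias is minus the expectation of that average. We also show that the estimators of the Pareto-tailed Gaussian copula model remain consistent for a large class of dependent samples.
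\end{abstract}

\section{Introduction}\label{sec:intro}

Power laws are often fitted to data that cannot be regarded as independent, such as the degrees of the nodes of one network \cite{WR} or the returns of many stocks over one period \cite{KJ}. Das \cite{Das} models heavy-tailed vectors by combining Pareto-like margins with a Gaussian copula, and estimates tail indices and correlations from Hill statistics. In that work the Gaussian dependence acts within each observed vector, while different vectors are independent. In the application to networks, independence is acknowledged to be doubtful \cite[Example 6.1]{Das}, and the fit is supported by the stability of the plotted estimates.

Two questions follow. What do tail estimators measure when the Gaussian dependence also runs across the sample? And if they fail, will the plots show it? We answer both without assuming any structure on the correlation matrix.

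\subsection{The model}

\begin{definition}\label{def:model}
Let $F$ be a continuous distribution function such that $\ov F=1-F$ is regularly varying with index $-\alpha<0$. For each $n$, let $\Sigma_n=(\rho_{il})$ be an $n\times n$ correlation matrix with $\rho_{il}<1$ for $i\ne l$. A \emph{heavy-tailed Gaussian copula sample} is
\[
X_i=F^{\leftarrow}(\Phi(Z_i)),\quad i=1,\dots,n,\qquad (Z_1,\dots,Z_n)\sim\mathcal N(0,\Sigma_n).
\]
The matrices for different $n$ need not be related.
\end{definition}

Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics, let $k=k(n)<n$, and let $I_k$ be the set of indices of the $k$ largest observations. We study the empirical tail, the estimator of Hill \cite{Hill}, and the average correlation among the extremes:
\[
T_k(x)=\frac1k\,\bigl|\{i:X_i>xX_{(k+1)}\}\bigr|,\qquad
H_k=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}},\qquad
q_k=\frac1{k^2}\sum_{i,l\in I_k}\rho_{il}.
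\]
Note that $H_k=\int_1^\infty T_k(x)\,dx/x$ and $0\le q_k\le1$. In all our results $X_{(k+1)}\stp\infty$, so the event $X_{(k+1)}\le0$ can be ignored. For independent data with $k\to\infty$ and $k/n\to0$, one has $T_k(x)\stp x^{-\alpha}$ and $H_k\stp1/\alpha$ \cite{Mason,dHF}.

\subsection{Motivation and related literature}

Consistency of $H_k$ is known under mixing and related conditions \cite{Hsing,RS,Drees}, for stochastic volatility and linear models with long memory \cite{KS,SOS}, and for preferential attachment graphs \cite{WR}. These results give sufficient conditions under which the empirical tail reproduces the marginal tail. The classical theory of Gaussian extremes rests on the condition of Berman \cite{Berman}, or on regularity assumptions on a stationary correlation function \cite{MY}; see \cite{BD} for recent work on transformed Gaussian sequences. Gao and Stoev \cite{GS} treat general Gaussian arrays, and characterize uniform first order stability of maxima by counting strongly correlated neighbours. Our Definition~\ref{def:C} uses a count of the same kind. We know of no earlier description of the empirical tail under strong, unstructured dependence, and of no criterion for consistency that is necessary and sufficient over all Gaussian copulas.

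The closest result in generality is due to Chatterjee, Dembo and Ding \cite{CDD}; see also \cite{DEZ}. They study level sets of an arbitrary Gaussian field at a fixed fraction of its expected maximum. Tail estimation needs a much finer resolution: at Gaussian level $u$, it depends on ratios of counts within a window of width $1/u$.

Several of our tools come from that literature and from spin glass theory. Resampling a small part of a Gaussian field is the idea behind stochastic stability \cite{AC}, and is used for extremes in \cite{CDD,DEZ,BL}. Exponential profiles arise from invariance under such perturbations in the theory of competing particle systems \cite{RA,AA}. The identity that links energy and overlap through integration by parts is standard \cite{Pan}, and our block construction is the generalized random energy model of Derrida \cite{Derrida}. Our contributions are the following.
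\begin{enumerate}[(i)]
\item We determine the shapes that the empirical tail can take when correlations are bounded away from one (Theorems~\ref{thm:shape} and~\ref{thm:converse}).
\item For unrestricted correlations, we identify every non-random limit and characterize consistency (Theorems~\ref{thm:bias} and~\ref{thm:iff}).
\item We extend the consistency of the estimators of \cite{Das} to dependent vectors (Theorem~\ref{thm:multi}).
\end{enumerate}
Section~\ref{sec:tail} treats the empirical tail and Section~\ref{sec:est} treats estimation. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}. The longer proofs are in Appendix~\ref{app:proofs}, supported by two lemmas in Appendix~\ref{app:aux}.

\subsection{Notations}

Limits are taken as $n\to\infty$ unless stated otherwise.
\[
\begin{array}{ll}
\Lambda,\ \lambda & \Lambda=-\log\ov\Phi\text{ and }\lambda=\Lambda'=\varphi/\ov\Phi,\text{ where }\varphi=\Phi'\text{ and }\ov\Phi=1-\Phi.\\[1mm]
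\xi,\ v_i & \text{A standard normal vector and unit vectors with }Z_i=\ip{v_i}{\xi},\ \rho_{il}=\ip{v_i}{v_l}.\\[1mm]
\zeta,\ \xi_\tau & \text{An independent copy of }\xi,\text{ and }\xi_\tau=\xi\cos\tau+\zeta\sin\tau.\\[1mm]
J & \text{The index of the $(k+1)$-th largest observation.}\\[1mm]
S_k,\ \bar v_k & S_k=k^{-1}\sum_{i\in I_k}Z_i\text{ and }\bar v_k=k^{-1}\sum_{i\in I_k}v_i,\text{ so that }q_k=|\bar v_k|^2.\\[1mm]
u,\ x_i,\ \mu_n & u=\E Z_{(k+1)},\quad x_i=u(Z_i-Z_{(k+1)}),\quad \mu_n=k^{-1}\sum_{i=1}^n\delta_{x_i}.\\[1mm]
P_\nu(x) & \text{The Pareto mixture }\int x^{-a}\,\nu(da),\ x>0.
\end{array}
\]

\section{Shape of the empirical tail}\label{sec:tail}

The only assumption in this section excludes large groups of very highly correlated observations.

\begin{definition}\label{def:C}
Let $N_n(s)=\max_i|\{l:\rho_{il}>s\}|$. For $r\in[0,1)$, \emph{condition $C(r)$} holds if $k\to\infty$, $k/n\to0$, and $N_n(s)=o(k)$ for every $s>r$.
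\end{definition}

Negative correlations are unrestricted. If all off-diagonal entries of $\Sigma_n$ are at most $r$, then $C(r)$ holds for every intermediate sequence $k$.

\begin{theorem}\label{thm:shape}
Assume $C(r)$. Then $X_{(k+1)}\stp\infty$, and there are random probability measures $\nu_n$ on $[\alpha,\alpha/(1-r)]$ such that, for every $x_0>0$,
\[
\sup_{x\ge x_0}|T_k(x)-P_{\nu_n}(x)|\stp0
\qquad\text{and}\qquad
H_k-\int a^{-1}\,\nu_n(da)\stp0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:shape}. Because the sequence $\Sigma_n$ is arbitrary, the convergence is uniform over all correlation matrices with off-diagonal entries at most $r$. The theorem has the following consequences for the Hill plot.

\begin{corollary}\label{cor:hill}
Assume $C(r)$.
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$, $\P\bigl((1-r)/\alpha-\varepsilon\le H_k\le 1/\alpha+\varepsilon\bigr)\to1$.
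\item For every $M>1$, $\max_{k\le j\le j'\le Mk}(H_{j'}-H_j)\stp0$.
\item Let $\omega(j)=\min(1,\max_{j\le i,i'\le2j}|H_i-H_{i'}|)$. If $m_n\to\infty$ and $2^{m_n}k/n\to0$, then
\[
\frac1{m_n}\sum_{p=0}^{m_n-1}\omega(2^pk)\stp0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. For $k\le j\le Mk$ put $t_j=X_{(j+1)}/X_{(k+1)}$, so that $T_k(t_j)=j/k$. Since $P_{\nu_n}(x)\ge x^{-\alpha}$ for $x\le1$, all $t_j$ exceed $(2M)^{-1/\alpha}$ with probability tending to one. Hence, uniformly in $j$,
\[
H_j=\frac{H_k+\int_{t_j}^1T_k(x)\,dx/x}{T_k(t_j)}=h_n(t_j)+o_P(1),
\qquad h_n(t)=\frac{\int a^{-1}t^{-a}\,\nu_n(da)}{\int t^{-a}\,\nu_n(da)} .
\]
The derivative of $h_n$ in $\log t$ is minus the covariance of $a$ and $1/a$ under a tilt of $\nu_n$. So $h_n$ is non-decreasing, which gives (ii).

The range of $h_n$ has length at most $r/\alpha$. Thus $\E\sum_{p<m}\omega(2^pk)\le r/\alpha+o(1)$ for each fixed $m$. Condition $C(r)$ also holds for every sequence lying between $k$ and $2^{m_n}k$, so this bound holds uniformly over all runs of $m$ consecutive terms in (iii). The upper limit of the expected average is therefore at most $r/(\alpha m)$. Let $m\to\infty$.
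\end{proof}

The family of mixtures in Theorem~\ref{thm:shape} cannot be reduced.

\begin{theorem}\label{thm:converse}
Let $0<r<1$ and $\alpha<a_1<\dots<a_m<\alpha/(1-r)$. There are a sequence of sample sizes, an intermediate sequence $k$, and matrices $\Sigma_n$ with off-diagonal entries in $\{0,r\}$, such that $T_k$ converges in distribution, uniformly on each $[x_0,\infty)$, to $\sum_j\pi_jx^{-a_j}$. Here $(\pi_1,\dots,\pi_m)$ is a random vector whose support is the whole probability simplex.
\end{theorem}

The proof is in Appendix~\ref{app:converse}.

\begin{remark}\mbox{}
\begin{enumerate}[(a)]
\item By Theorems~\ref{thm:shape} and~\ref{thm:converse}, the Pareto mixtures over $[\alpha,\alpha/(1-r)]$ form the smallest closed family that almost surely contains every limit of $T_k$ under $C(r)$.
\item The inequality $1/H_k\ge\alpha-o_P(1)$ does not involve $r$. An estimate clearly below $2$ is thus evidence of infinite variance, even if the dependence is strong and unknown. An estimate above $2$ is not evidence of finite variance unless $r$ is known to be small enough.
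\item By Corollary~\ref{cor:hill}(iii), the Hill plot is flat over almost every doubling of $k$. Local stability of the plot therefore does not show that its height is $1/\alpha$.
\end{enumerate}
\end{remark}

\section{Parameter estimation}\label{sec:est}

We now drop condition $C(r)$. The next two theorems assume only that the threshold is high, and they hold for every sequence $\Sigma_n$ in Definition~\ref{def:model}.

\begin{theorem}\label{thm:bias}
Suppose $X_{(k+1)}\stp\infty$.
\begin{enumerate}[(i)]
\item If $\alpha H_k-c_n\stp0$ for some constants $c_n$, then $c_n=1-\E q_k+o(1)$.
\item Suppose $k\to\infty$ and $T_k(x)\stp T(x)$ at all continuity points $x>1$ of a non-random, right-continuous, non-increasing function $T$. Then $q=\lim\E q_k$ exists, and
\[
T(x)=x^{-\alpha/(1-q)},\qquad x>1,
\]
where the right side is read as $0$ if $q=1$.
\end{enumerate}
\end{theorem}

In particular, a proper mixture can only occur as a random limit.

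\begin{theorem}[Consistency]\label{thm:iff}
Suppose $X_{(k+1)}\stp\infty$. The following are equivalent:
\begin{enumerate}[(a)]
\item $H_k\stp1/\alpha$;
\item $q_k\stp0$;
\item $k^{-2}\sum_{i,l\in I_k}|\rho_{il}|\stp0$;
\item $T_k(x)\stp x^{-\alpha}$ for every $x\ge1$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:bias} and~\ref{app:iff}.

\begin{remark}
The statistic $q_k$ depends only on $\Sigma_n$ and the ranks. Given a model for $\Sigma_n$, it can be computed from the data, and $\E q_k$ can be simulated, without knowledge of $F$. The equivalence of (b) and (c) says that positive and negative correlations among the extremes cannot cancel. The equivalence of (a) and (d) says that consistency of the single number $H_k$ forces consistency of the whole empirical tail.
\end{remark}

\subsection{Parameter estimation in higher dimensions}

Now let each observation $(X_i^1,\dots,X_i^d)$ follow the Pareto-tailed Gaussian copula law of \cite{Das}. That is, $X_i^j=F_j^{\leftarrow}(\Phi(Z_i^j))$, where $F_j$ is continuous with $\ov F_j(x)\sim\theta_jx^{-\alpha_j}$, and $(Z_i^1,\dots,Z_i^d)\sim\mathcal N(0,\Gamma)$ for a fixed correlation matrix $\Gamma$. We replace independence over $i$ by the assumption that the $nd$ variables $Z_i^j$ have a non-singular joint normal law. Put $r_{il}=\max_{j,j'}|\E Z_i^jZ_l^{j'}|$.

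Let $1/\hat\alpha_j$ and $1/\hat\gamma_{jj'}$ be the Hill estimators computed from $(X_i^j)_{i\le n}$ and from $(\min(X_i^j,X_i^{j'}))_{i\le n}$. The correlation estimator of \cite{Das}, with a positive part inserted so that it is always defined, is
\[
\hat\Gamma_{jj'}=\frac{\sqrt{\hat\alpha_j\hat\alpha_{j'}}-\sqrt{[(\hat\gamma_{jj'}-\hat\alpha_j)(\hat\gamma_{jj'}-\hat\alpha_{j'})]_+}}{\hat\gamma_{jj'}} .
\]

\begin{theorem}\label{thm:multi}
Suppose $k\to\infty$, $k/n\to0$, and $\max_i|\{l:r_{il}>\varepsilon\}|=o(k)$ for every $\varepsilon>0$. Then $\hat\alpha_j\stp\alpha_j$ for all $j$. Moreover, $\hat\Gamma_{jj'}\stp\Gamma_{jj'}$ for every pair $j\neq j'$ with $\Gamma_{jj'}<\min(\sqrt{\alpha_j/\alpha_{j'}},\sqrt{\alpha_{j'}/\alpha_j})$.
\end{theorem}

The restriction on $\Gamma_{jj'}$ is the one already needed for independent data in \cite[Theorem 3.1]{Das}. The proof is in Appendix~\ref{app:multi}.

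\section{Examples}\label{sec:ex}

\begin{example}[Factor models]
Let $Z_i=\ip{b_i}{G}+(1-|b_i|^2)^{1/2}\epsilon_i$, where $G$ is a standard normal vector of any dimension, the $\epsilon_i$ are independent standard normal variables, and $|b_i|^2\le r$. Then $C(r)$ holds for every intermediate $k$. Asymptotically, $\alpha$ therefore lies in $[(1-r)/H_k,1/H_k]$.

Suppose there is one factor and $b_i=\sqrt s$ for all $i$, with $0\le s\le r$. Given $G$, the sample is i.i.d. Its tail is regularly varying with index $-\alpha/(1-s)$, because the derivative of $\Lambda((z-\sqrt sG)/\sqrt{1-s})$ with respect to $\Lambda(z)$ tends to $1/(1-s)$. So every estimator that is consistent for all i.i.d. regularly varying samples converges to $\alpha/(1-s)$. The interval above cannot be shortened by using another such estimator.
\end{example}

\begin{example}[Near duplicates]
Take $n/k\to\infty$ independent blocks of size $k$, and let the correlation within blocks tend to one sufficiently fast. With probability tending to one, $I_k$ is a single block and $J$ belongs to the second highest block. Then $\alpha H_k$ converges in law to a standard exponential variable. Hence $o(k)$ cannot be replaced by $O(k)$ in Definition~\ref{def:C}, even for the upper bound in Corollary~\ref{cor:hill}(i).
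\end{example}

\begin{example}[Observations on a network]
Attach the observations to the nodes of a given graph in which, for each fixed radius, the largest ball has $o(k)$ nodes. Let $k$ be intermediate and let $\psi(h)\to0$ as $h\to\infty$, at any rate. If $\rho_{il}\le r+\psi(\operatorname{dist}(i,l))$, then $C(r)$ holds. If the observations are vectors with $r_{il}\le\psi(\operatorname{dist}(i,l))$, then Theorem~\ref{thm:multi} applies.
\end{example}

\section{Conclusion}\label{sec:concl}

Gaussian dependence with correlations bounded away from one can distort an empirical power law in only one way: it replaces it by a mixture of lighter power laws. For any correlations, the average correlation among the extremes decides whether there is a distortion. Three questions remain open.
\begin{enumerate}[(i)]
\item We have determined the set of limiting shapes, but not all the probability laws on this set that can occur.
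\item Our results give no rates of convergence.
\item Theorem~\ref{thm:multi} covers only dependence that leaves the estimators consistent. An analogue of Theorem~\ref{thm:shape} for componentwise minima would describe the bias of $\hat\Gamma$ under strong dependence.
\end{enumerate}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

The function $\lambda$ is increasing and $\lambda(z)>z$. As $z\to\infty$, $\lambda(z)\sim z$ and $\Lambda(z)\sim z^2/2$. For a $K$-Lipschitz function $G$ we use
\begin{equation}\label{eq:poinc}
\operatorname{Var}G(\xi)\le K^2,\quad
\P(G(\xi)>\E G(\xi)+t)\le e^{-t^2/(2K^2)},\quad
\E(G(\xi_\tau)-G(\xi))^2\le2(1-\cos\tau)K^2,
\end{equation}
for $t\ge0$ and $0\le\tau\le\pi/2$. The first two are the Gaussian Poincar\'e and concentration inequalities \cite{BLM}. The third follows from the Hermite expansion and $1-c^p\le p(1-c)$.

Both $Z_{(k+1)}$ and $S_k$ are $1$-Lipschitz functions of $\xi$, with gradients $v_J$ and $\bar v_k$ almost everywhere. In particular $Z_{(k+1)}=u+O_P(1)$, so $X_{(k+1)}\stp\infty$ if and only if $u\to\infty$.

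The first lemma is stated for general scores so that it also covers minima.

\begin{lemma}\label{lem:stein}
Let $L_1,\dots,L_n$ be almost surely distinct, locally Lipschitz functions of $\xi$ whose gradients grow at most linearly. Let $a_i$ be unit vectors, $A_i=\ip{a_i}{\xi}$ and $\D_iG=\ip{a_i}{\nabla G}/\lambda(A_i)$. Suppose there are numbers $r_{il}\in[0,1]$, and constants $b\ge1$ and $C$ not depending on $n$, such that
\begin{equation}\label{eq:H}
A_i\ge0\ \text{ on }\{L_i\ge b\},\qquad
|\D_iL_l|\le Cr_{il}\sqrt{L_l/L_i}\ \text{ a.e. on }\{L_i\ge b,\,L_l\ge b\}.
\end{equation}
Put $B=\max(L_{(k+1)},b)$, $y_i=(L_i-B)_+$, $I=\{i:y_i>0\}$ and $\Av f_i=k^{-1}\sum_{i\in I}f_i$. Let $L_J=L_{(k+1)}$.
\begin{enumerate}[(i)]
\item $\E\Av y_i=\E\Av(\D_iL_i-\D_iB)\le2C$ and $\E\Av y_i^2\le8C^2$.
\item Suppose $\P(L_{(k+1)}>b)\to1$, and that $\Av|\D_iL_i-1|$, $\Av r_{iJ}$ and $k^{-2}\sum_{i,l\in I}r_{il}$ tend to zero in probability. Then $\Av\delta_{y_i}$ converges weakly in probability to the standard exponential law, and $\Av y_i\stp1$.
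\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be locally Lipschitz with polynomially bounded gradient, and let it vanish on $\{A_i<0\}$. On each line parallel to $a_i$ we have $\int G\varphi=\int G'\ov\Phi$, so $\E G=\E\D_iG$. Take $G=f(y_i)g$ with $f(0)=0$ and sum over $i$:
\begin{equation}\label{eq:stein}
\E[g\Av f(y_i)]=\E\bigl[g\Av f'(y_i)(\D_iL_i-\D_iB)\bigr]+\E\Av f(y_i)\D_ig .
\end{equation}
For $i,l\in I$, \eqref{eq:H} gives $|\D_iL_i|\le C$, $|\D_iB|\le Cr_{iJ}$ and $|\D_iL_l|\le Cr_{il}(1+y_l)$. Since $|I|\le k$, part (i) follows from \eqref{eq:stein} with $g=1$ and $f(y)=y$, then $f(y)=y^2$.

For (ii), fix $t>0$ and take $f(y)=1-e^{-ty}$ and $g=(1+t)\Av f(y_i)-t$. Then $g$ is bounded, and it equals $\Av(f-f')(y_i)$ when $|I|=k$. For $i\in I$ we have $|\D_ig|\le C_t(r_{iJ}+k^{-1}\sum_{l\in I}r_{il})$. By \eqref{eq:stein} and bounded convergence, $\E g^2\to0$. Thus $\Av e^{-ty_i}\stp1/(1+t)$ for all $t>0$, which gives weak convergence. The mean converges by the second moment bound in (i).
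\end{proof}

For the sample of Definition~\ref{def:model} we apply the lemma with
\begin{equation}\label{eq:uni}
L_i=\Lambda(Z_i),\quad a_i=v_i,\quad b=1,\quad r_{il}=|\rho_{il}|,\qquad\text{so that}\quad \D_iL_l=\rho_{il}\frac{\lambda(Z_l)}{\lambda(Z_i)} .
\end{equation}
Condition \eqref{eq:H} holds because $\Lambda(0)<1$ and $\lambda/\sqrt\Lambda$ is bounded above and away from zero on $[0,\infty)$.

\begin{lemma}\label{lem:scale}
Suppose $u\to\infty$. Let $y_i$ and $\Av$ be as in Lemma~\ref{lem:stein} with \eqref{eq:uni}, and let $\tilde y_i=\alpha\log(X_i/X_{(k+1)})$.
\begin{enumerate}[(i)]
\item For all $M,\varepsilon>0$, with probability tending to one,
\[
\mu_n(x+\varepsilon,\infty)\le T_k(e^{x/\alpha})\le\mu_n(x-\varepsilon,\infty)\quad\text{for all }|x|\le M.
\]
\item $\Av(x_i^2+y_i^2+\tilde y_i^2)=O_P(1)$. The quantities $u(S_k-Z_{(k+1)})$, $\Av y_i$ and $\alpha H_k$ differ by $o_P(1)$. Also $\E S_k=u+O(1)$.
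\item $\E\Av y_i=1-\E\ip{\bar v_k}{v_J}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability tending to one, $B=L_{(k+1)}$ and $I=I_k$. Write $\alpha\log X_i=V(L_i)$, where $V(s)=\alpha\log F^{\leftarrow}(1-e^{-s})$. By Potter's bounds \cite[Proposition B.1.9]{dHF}, for each $\varepsilon>0$ and all large $s,s'$,
\[
|V(s)-V(s')-(s-s')|\le\varepsilon(1+|s-s'|).
\]
Since $\lambda(z)\sim z$ and $Z_{(k+1)}/u\stp1$, the increasing map $x\mapsto\Lambda(Z_{(k+1)}+x/u)-\Lambda(Z_{(k+1)})$ converges in probability to the identity, locally uniformly. So does the same map with $V\circ\Lambda$ in place of $\Lambda$. This gives (i).

With probability tending to one, $x_i\le2y_i$ and $\tilde y_i\le1+2y_i$ for all $i\in I_k$. Lemma~\ref{lem:stein}(i) then gives the second moment bound. Consequently the indices with $x_i>M$ contribute $O_P(1)/M$ to each of $\Av x_i$, $\Av y_i$ and $\Av\tilde y_i$. On the other indices the three summands agree up to $o_P(1)$, uniformly. Finally, $S_k-u=O_P(1)$ and $\operatorname{Var}S_k\le1$, so $\E S_k=u+O(1)$.

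For (iii), use the identity in Lemma~\ref{lem:stein}(i). We have $\D_iL_i=1$, and $\D_iB=\rho_{iJ}\lambda(Z_J)/\lambda(Z_i)$ when $L_J>1$. The ratio $\lambda(Z_J)/\lambda(Z_i)$ lies in $(0,1]$ and tends to one in probability, uniformly over $0<x_i\le M$. Apply (ii) and bounded convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}\label{app:shape}

Lemma~\ref{lem:group}(ii), applied to all indices with $p=\lfloor n/(8k)\rfloor$, shows that $u\to\infty$. We compare the sample with a slightly resampled copy of itself. Steps 2 and 3 bound the exponential rates of $\mu_n$ at $-\infty$ and $+\infty$. Step 4 shows that its limits are mixtures of exponentials.

\medskip\noindent\emph{Step 1: the coupling.}
Fix $\sigma>0$ and let $\sin\tau=\sigma/u$, with $0<\tau<\pi/2$. Put $\xi'=\xi_\tau$ and $\zeta'=\xi\sin\tau-\zeta\cos\tau$. Then $\xi'$ and $\zeta'$ are independent standard normal vectors, and $\xi=\xi'\cos\tau+\zeta'\sin\tau$. Primes denote quantities computed from $\xi'$. With $G_i=\ip{v_i}{\zeta}$ and $G_i'=\ip{v_i}{\zeta'}$, we have the exact relations
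\begin{equation}\label{eq:flow}
x_i'=x_i\cos\tau+\sigma G_i-\frac{\sigma^2}2-\Delta,\qquad
x_i=x_i'\cos\tau+\sigma G_i'-\frac{\sigma^2}2-\Delta',
\end{equation}
where
\[
\Delta=u(Z'_{(k+1)}-Z_{(k+1)})+\bigl[u(1-\cos\tau)Z_{(k+1)}-\sigma^2/2\bigr]
\]
and $\Delta'$ is defined symmetrically. Since $u^2(1-\cos\tau)\to\sigma^2/2$, the bracket tends to zero in $L^2$. By \eqref{eq:poinc},
\begin{equation}\label{eq:Delta}
\limsup_n\E\Delta^2=\limsup_n\E\Delta'^2\le\sigma^2 .
\end{equation}

\medskip\noindent\emph{Step 2: for every $\beta>1/(1-r)$,}
\begin{equation}\label{eq:left}
\lim_{x\to\infty}\limsup_n\P\bigl(\mu_n(-x,\infty)>e^{\beta x}\bigr)=0 .
\end{equation}
Choose $s>r$ and $a$ with $1/\beta<a<1-s$. Put $p=\lfloor e^{\beta x}/8\rfloor$ and $\sigma=\sqrt{2a\log p}$. The event in \eqref{eq:left} depends only on $\xi$, and on it at least $8kp$ indices have $x_i>-x$. Apply Lemma~\ref{lem:group}(ii) to $(G_i)$, conditionally on $\xi$. With conditional probability at least $1-\delta(p)$, more than $k$ of these indices have $G_i>\sigma$, and hence $x_i'>-x+\sigma^2/2-\Delta$.

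Only $k$ of the $x_i'$ are positive, so this forces $\Delta>\sigma^2/2-x$. As $x\to\infty$ we have $\sigma^2/2-x\sim(a\beta-1)x$ and $\sigma^2=O(x)$. By \eqref{eq:Delta} and Chebyshev's inequality, the upper limit in \eqref{eq:left} is at most $\delta(p)+O(1/x)$.

\medskip\noindent\emph{Step 3: for every $0<\beta<1$,}
\begin{equation}\label{eq:right}
\lim_{x\to\infty}\limsup_n\P\bigl(\mu_n(x,x+1)>e^{-\beta x}\bigr)=0 .
\end{equation}
Choose $\eta\in(0,1/4)$ with $(1-2\eta)^2>\beta$. Put $\sigma^2=2(1-\eta)x$ and $\mathcal A=\{i:x<x_i'<x+1\}$. The set $\mathcal A$ is independent of $(G_i')$. By \eqref{eq:Delta} and the inequalities of Chebyshev and Markov, the following hold outside an event whose probability has upper limit $O(1/x)$:
\[
|\Delta|,|\Delta'|\le\eta x/4,\qquad \sigma|G_i'|\le\eta x/4\ \text{ for at least half of the }i\in\mathcal A.
\]
Let $x$ be large, and then $n$ large. For these indices $i$, the second relation in \eqref{eq:flow} gives $0<x_i<2\eta x$. In particular $i\in I_k$. The first relation then gives
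\[
\sigma G_i\ge x-2\eta x+(1-\eta)x-\eta x/4\ge2(1-2\eta)x .
\]
But $I_k$ has $k$ elements and is independent of $(G_i)$. The expected number of $i\in I_k$ satisfying the last inequality is therefore at most $ke^{-(1-2\eta)^2x}$. Hence
\[
\limsup_n\P(|\mathcal A|>ke^{-\beta x})\le O(1/x)+2e^{-((1-2\eta)^2-\beta)x}.
\]
Since $\mu_n'$ has the law of $\mu_n$, this proves \eqref{eq:right}.

\medskip\noindent\emph{Step 4: smoothing.}
Let $\mathcal E$ be the cone of Lemma~\ref{lem:closed}. Fix $s\in(r,1)$. Let $\mathcal G_\sigma$ be the set of measures $\mu$ on $\R$ such that
\[
e^{x^2/(2\sigma^2(1-s))}\mu(dx)\in\mathcal E.
\]
This is a vaguely closed convex cone. It contains every normal law of variance $\sigma^2(1-s)$ and, by mixing, every normal law of larger variance. We claim that, for fixed $\sigma$, the vague distance from $\mu_n'$ to $\mathcal G_\sigma$ tends to zero in probability.

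Fix $\varepsilon>0$ and finitely many $C^1$ functions $\psi$, supported in $[-L,L]$ and bounded by one. We choose constants $K,M,K',\eta$ in this order. Each choice discards an event of probability at most $\varepsilon$ for large $n$.

By \eqref{eq:Delta} and \eqref{eq:left}, choose $K$ such that $|\Delta|$, $|\Delta'|$ and $\mu_n'[-L,L]$ are at most $K$. By \eqref{eq:flow}, an index with $|x_i'|\le L$ and $|x_i|>M$ then has $\sigma|G_i'|>M-L-K-\sigma^2/2$. Since $(G_i')$ is independent of $\xi'$, Markov's inequality lets us choose $M$ such that there are at most $\varepsilon k$ such indices. Let $\mathcal W=\{i:|x_i|\le M\}$, and use \eqref{eq:left} to choose $K'$ with $|\mathcal W|\le K'k$. Define
\[
R(t)=\frac1k\sum_{i\in\mathcal W}\psi\bigl(x_i\cos\tau+\sigma G_i-\sigma^2/2-t\bigr),\qquad\text{so that}\quad\Bigl|\int\psi\,d\mu_n'-R(\Delta)\Bigr|\le\varepsilon .
\]

Condition on a value of $\xi$ with $|\mathcal W|\le K'k$. The matrix $k^{-1}\sum_{i\in\mathcal W}v_iv_i^\top$ has trace at most $K'$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues above $\eta$. Its rank is at most $K'/\eta$. Put $v_i^\perp=v_i-\Pi v_i$. Then $k^{-1}\sum_{i\in\mathcal W}\ip{v_i^\perp}{e}^2\le\eta$ for every unit vector $e$. By the Cauchy--Schwarz inequality, $R(t)$ is a Lipschitz function of $\zeta-\Pi\zeta$ with constant $\sigma\|\psi'\|_\infty\sqrt{K'\eta}$. Therefore
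\[
\operatorname{Var}(R(t)\mid\xi,\Pi\zeta)\le\sigma^2\|\psi'\|_\infty^2K'\eta,\qquad
\E(R(t)\mid\xi,\Pi\zeta)=\int\psi\,dm_t,
\]
where
\[
m_t=\frac1k\sum_{i\in\mathcal W}\mathcal N\Bigl(x_i\cos\tau+\sigma\ip{v_i}{\Pi\zeta}-\frac{\sigma^2}2-t,\ \sigma^2|v_i^\perp|^2\Bigr).
\]
Both $R(t)$ and $\int\psi\,dm_t$ are $K'\|\psi'\|_\infty$-Lipschitz in $t$. Apply Chebyshev's inequality on a finite grid in $[-K,K]$ that does not depend on $\eta$. We can thus choose $\eta$ such that $|R(t)-\int\psi\,dm_t|\le\varepsilon$ for all $|t|\le K$ and all our functions $\psi$. Taking $t=\Delta$ gives $|\int\psi\,d\mu_n'-\int\psi\,dm_\Delta|\le2\varepsilon$.

It remains to show that $|\Pi v_i|^2\le s$ for all but $o(k)$ indices. Choose $r<s_1<s_2<s$. Cover the unit ball in the range of $\Pi$ by sets of diameter at most $\sqrt s-\sqrt{s_2}$. The number of sets can be bounded independently of $n$. Suppose that $j$ indices with $|\Pi v_i|^2>s$ have their projections in the same set, and let $\bar v$ be the mean of these $v_i$. Then
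\[
s_2\le|\Pi\bar v|^2\le|\bar v|^2\le s_1+N_n(s_1)/j .
\]
Hence $j\le N_n(s_1)/(s_2-s_1)=o(k)$. Removing all such indices changes $m_\Delta$ by mass $o(1)$ and leaves an element of $\mathcal G_\sigma$. This proves the claim.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{eq:left}, the random measures $\mu_n$ are tight in the vague topology. Let $\mu$ be a subsequential limit in distribution. By Step 4, almost surely $\mu\in\mathcal G_\sigma$ for every integer $\sigma\ge1$. Letting $\sigma\to\infty$ and using Lemma~\ref{lem:closed}, we get $\mu\in\mathcal E$. Thus $\mu$ has a density $\int e^{-\beta x}\kappa(d\beta)$.

Let $0<\beta_0<1$. If $\kappa(-\infty,\beta_0)>0$, then $\mu(x,x+1)>e^{-\beta_0x}$ for all large $x$. By Fatou's lemma, the portmanteau theorem and \eqref{eq:right}, this has probability zero. Likewise, if $\beta_0>1/(1-r)$ and $\kappa(\beta_0,\infty)>0$, then $\mu(-x,-x+1)>e^{\beta_0x}$ for all large $x$. This has probability zero by \eqref{eq:left}. So $\kappa$ is almost surely concentrated on $[1,1/(1-r)]$.

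By Lemma~\ref{lem:scale}(ii), $\mu_n(x,\infty)\le O_P(1)/x^2$ uniformly in $x>0$, so no mass escapes to $+\infty$. Since $\mu$ has no atoms, the functions $\mu_n(x,\infty)$ converge in distribution along the subsequence, uniformly on every half-line $[-M,\infty)$, to
\[
\mu(x,\infty)=\int e^{-\beta x}\beta^{-1}\kappa(d\beta).
\]
At $x=0$ the value is $1$, so $\beta^{-1}\kappa(d\beta)$ is a probability measure. Let $\nu$ be its image under $\beta\mapsto\alpha\beta$. By Lemma~\ref{lem:scale}(i), $T_k$ converges in distribution along the subsequence to $P_\nu$.

Metrize uniform convergence on all intervals $[x_0,\infty)$. We have shown that the distance from $T_k$ to the compact set of Pareto mixtures over $[\alpha,\alpha/(1-r)]$ tends to zero in probability. Let $\nu_n$ be the first element of a fixed countable dense family that attains this distance to within $1/n$. This gives the first limit in the theorem. The second follows by integrating against $dx/x$, since $\int_M^\infty T_k(x)\,dx/x\le O_P(1)/\log M$ by Lemma~\ref{lem:scale}(ii). \qed

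\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Let $t=k\to\infty$. For $1<\beta<1/(1-r)$ put
\[
\vartheta=\frac{1-\beta(1-r)}r\in(0,1),\qquad g=\vartheta\sqrt r\,t,\qquad w=\beta\sqrt{1-r}\,t,
\]
so that $\sqrt r\,g+\sqrt{1-r}\,w=t$. Form a population of $\lfloor1/\ov\Phi(g)\rfloor$ blocks, each of size $\lfloor k/\ov\Phi(w)\rfloor$. In block $b$ let $Z_i=\sqrt r\,G_b+\sqrt{1-r}\,\epsilon_i$, where all $G_b$ and $\epsilon_i$ are independent standard normal variables.

The points $z_b=g(G_b-g)$ converge to a Poisson process with intensity $e^{-z}dz$ on every half-line $[-L,\infty)$. Their intensity is at most $2e^{-z}$ for large $t$. Given the $G_b$, the mean of $k^{-1}|\{i:Z_i>t+x/t\}|$ is
\[
(1+o(1))\sum_b\frac{\ov\Phi\bigl(w+\beta(x-z_b/\vartheta)/w\bigr)}{\ov\Phi(w)},
\]
and its variance is at most $1/k$ times its mean. The summand converges to $e^{-\beta x+\beta z_b/\vartheta}$, locally uniformly in $z_b$, and is bounded by this limit when $z_b\le\vartheta x$. Since $\beta/\vartheta>1$, the expected contribution of the points below $-L$ tends to zero as $L\to\infty$, uniformly in large $t$. The normalized counts therefore converge, jointly at finitely many $x$, to $We^{-\beta x}$. Here $W$ is the sum of $e^{\beta z/\vartheta}$ over the Poisson points. It is a positive stable variable of index $\vartheta/\beta$, with support $[0,\infty)$.

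Take the union of $m$ independent populations with $\beta_j=a_j/\alpha$. Its size $n$ satisfies $k/n\to0$. The normalized counts converge to $\sum_jW_je^{-\beta_jx}$, and by monotonicity the convergence is uniform on half-lines $[-M,\infty)$. Jointly with this, $t(Z_{(k+1)}-t)$ converges to the root $x_*$ of $\sum_jW_je^{-\beta_jx_*}=1$. In particular $u\sim t$. Lemma~\ref{lem:scale}(i) now gives the result with $\pi_j=W_je^{-\beta_jx_*}$. The map $W\mapsto\pi$ is continuous on $(0,\infty)^m$ and fixes each point of the open simplex, so $\pi$ has full support. \qed

\subsection{Proof of Theorem \ref{thm:bias}}\label{app:bias}

The main point is to replace $v_J$ by $\bar v_k$ in Lemma~\ref{lem:scale}(iii). We do this using the convexity of $S_k$, which is the maximum of the averages of $Z_i$ over all sets of $k$ indices.

\begin{lemma}\label{lem:stable}
Let $u\to\infty$. Let $S$ be a maximum of finitely many linear forms in $\xi$ of norm at most one, with $\E S=O(u)$. Let $U$ be $2u$-Lipschitz, with $U-c_n\stp0$ for constants $c_n$. Then $u^{-1}\E\ip{\nabla S}{\nabla U}\to0$.
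\end{lemma}

\begin{proof}
Truncating $U-c_n$ to $[-1,1]$ changes its gradient only on an event of vanishing probability. We may thus assume $\|U\|_2\to0$.

We use the rotation argument of Maurey and Pisier \cite{Pisier}. The derivative $d\xi_t/dt$ is standard normal and independent of $\xi_t$. The Hilbert--Schmidt norm of a positive semi-definite matrix is at most its trace. So, for a smooth convex $S$ with bounded first and second derivatives,
\[
\E|\nabla S(\xi_\tau)-\nabla S(\xi)|\le\tau\,\E\|\nabla^2S\|_{\mathrm{HS}}\le\tau\,\E\operatorname{tr}\nabla^2S=\tau\,\E\ip{\xi}{\nabla S}.
\]
Approximate our $S$ by soft maxima, whose gradients converge boundedly almost everywhere. Since $\ip{\xi}{\nabla S}=S$, we obtain $\E|\nabla S(\xi_\tau)-\nabla S(\xi)|\le\tau\E S$.

Let $S^{[p]}$ and $U^{[p]}$ be the Hermite components of degree $p$. We have $\sum_pp\|S^{[p]}\|_2^2\le1$ and $p\cos^{2(p-1)}\tau\le1/\sin^2\tau$. Hence
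\[
\bigl|\E\ip{\nabla S(\xi_\tau)}{\nabla U(\xi)}\bigr|
=\Bigl|\sum_{p\ge1}p\cos^{p-1}\tau\ \E S^{[p]}U^{[p]}\Bigr|\le\frac{\|U\|_2}{\sin\tau}.
\]
Together these give
\[
u^{-1}|\E\ip{\nabla S}{\nabla U}|\le2\tau\E S+\frac{\|U\|_2}{u\sin\tau}.
\]
Take $\tau=\varepsilon/u$, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
(i) By Lemma~\ref{lem:scale}(ii), $\Av y_i-c_n\stp0$. Since $\Av y_i$ is bounded in $L^2$, Lemma~\ref{lem:scale}(iii) gives $c_n=1-\E\ip{\bar v_k}{v_J}+o(1)$. Lemma~\ref{lem:stable} with $S=S_k$ and $U=u(S_k-Z_{(k+1)})$ gives $\E\ip{\bar v_k}{\bar v_k-v_J}\to0$. As $q_k=|\bar v_k|^2$, part (i) follows.

(ii) By Lemma~\ref{lem:scale}, the empirical law of $(x_i)_{i\in I_k}$ converges in probability, together with its mean, to a non-random law on $[0,\infty)$. Let $Q$ be the non-increasing quantile function of this law. Put $s(m)=m^{-1}\int_0^mQ$ and $c=s(1)$. By (i), $\E q_k\to1-c$.

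Let $m\in(0,1)$ be a continuity point of $Q$, and let $k'=\lfloor mk\rfloor$. Then $u(Z_{(k'+1)}-Z_{(k+1)})\stp Q(m)$ and $u(S_{k'}-Z_{(k+1)})\stp s(m)$. In particular $\E Z_{(k'+1)}\sim u$. Lemma~\ref{lem:scale}(ii) for $k'$ gives $\alpha H_{k'}\stp s(m)-Q(m)$, and so $\E q_{k'}\to1-s(m)+Q(m)$ by (i).

Now apply Lemma~\ref{lem:stable} to $U=u(S_{k'}-S_k)$, once with $S=S_{k'}$ and once with $S=S_k$. Subtracting gives $\E|\bar v_{k'}-\bar v_k|^2\to0$, hence $\E q_{k'}-\E q_k\to0$. Thus $s(m)-Q(m)=c$ for almost every $m$, which means $s'(m)=-c/m$. It follows that $s(m)=c-c\log m$ and $Q(m)=-c\log m$. The limit law is exponential with mean $c$, degenerate if $c=0$. Lemma~\ref{lem:scale}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}

The implication (d)$\Rightarrow$(a) follows from the second moment bound in Lemma~\ref{lem:scale}(ii). The implication (a)$\Rightarrow$(b) is Theorem~\ref{thm:bias}(i) with $c_n=1$, since $q_k\ge0$.

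\medskip\noindent\emph{(c)$\Rightarrow$(d).}
With $e_i=\operatorname{sign}\rho_{iJ}$,
\[
\frac1k\sum_{i\in I_k}|\rho_{iJ}|\le\Bigl|\frac1k\sum_{i\in I_k}e_iv_i\Bigr|\le\Bigl(\frac1{k^2}\sum_{i,l\in I_k}|\rho_{il}|\Bigr)^{1/2}\stp0 .
\]
So Lemma~\ref{lem:stein}(ii) applies with \eqref{eq:uni}. The change of scale in the proof of Lemma~\ref{lem:scale} gives (d).

\medskip\noindent\emph{(b)$\Rightarrow$(c).}
Since $\P(Z_{(k+1)}>t)\le n\ov\Phi(t)/k$ for every $t$, we have $k/n\to0$. Lemma~\ref{lem:stein}(i) with $2k$ in place of $k$ gives $\E(L_{(k+1)}-\max(L_{(2k+1)},1))_+\le4C$. As $L_{(k+1)}\stp\infty$, it follows that $L_{(k+1)}-L_{(2k+1)}=O_P(1)$. Using $\lambda(z)>z$, we get $u(Z_{(k+1)}-Z_{(2k+1)})=O_P(1)$. Together with Lemma~\ref{lem:scale}(ii), this yields
\begin{equation}\label{eq:reservoir}
u(S_k-S_{2k})=O_P(1).
\end{equation}

Let $\chi$ be the largest eigenvalue of $k^{-1}\sum_{i\in I_k}v_iv_i^\top$, and let $h=h(I_k)$ be a unit eigenvector for it. This matrix has trace one, so $k^{-2}\sum_{i,l\in I_k}\rho_{il}^2\le\chi$. It suffices to prove $\chi\stp0$.

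Let $\sin\tau=1/u$ and define $\Psi(t)=uS_k(\xi_\tau+th/u)$. For almost every $t$ we have $|\Psi'(t)|\le|\bar v_k(\xi_\tau+th/u)|$. Given $\xi$, the law of $\zeta+th$ has a density with respect to that of $\zeta$, with second moment $e^{t^2}$. By the Cauchy--Schwarz inequality, for each fixed $M>0$,
\begin{equation}\label{eq:flat}
\E|\Psi(\pm M)-\Psi(0)|\le Me^{M^2/2}(\E q_k)^{1/2}\to0 .
\end{equation}

Split $I_{2k}$ into the $k$ indices with the largest values of $\ip{v_i}{h}$ and the remaining $k$. Let $\bar v_+$ and $\bar v_-$ be the means of $v_i$ over the two halves, and let $m$ be a median separating them. Put
\[
D=\ip{\bar v_+-\bar v_-}{h}=\frac1k\sum_{i\in I_{2k}}|\ip{v_i}{h}-m| .
\]
Bound $\Psi(M)$ from below using the first half, and $\Psi(-M)$ using the second:
\[
\Psi(M)+\Psi(-M)\ge2uS_{2k}(\xi)\cos\tau+\ip{\bar v_++\bar v_-}{\zeta}+MD .
\]
By \eqref{eq:poinc}, $\Psi(0)=uS_k(\xi)+O_P(1)$. By \eqref{eq:reservoir} and $1-\cos\tau\le u^{-2}$, also $uS_{2k}(\xi)\cos\tau=uS_k(\xi)+O_P(1)$. The inner product with $\zeta$ has second moment at most $4$. Hence \eqref{eq:flat} gives $MD\le R_n+o_P(1)$, where $R_n$ is tight and does not depend on $M$. Since $M$ is arbitrary, $D\stp0$. Finally $|m|\le|\bar v_k|+D$, and so
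\[
\chi=\frac1k\sum_{i\in I_k}\ip{v_i}{h}^2\le\frac1k\sum_{i\in I_k}|\ip{v_i}{h}|\le|m|+D\le\sqrt{q_k}+2D\stp0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}

Consistency of $\hat\alpha_j$ is Corollary~\ref{cor:hill}(i) with $r=0$. For the correlations we may take $d=2$. Write $\rho=\Gamma_{12}$ and
\[
\gamma=\frac{\alpha_1+\alpha_2-2\rho\sqrt{\alpha_1\alpha_2}}{1-\rho^2}.
\]
Then $\gamma-\alpha_1=(\sqrt{\alpha_2}-\rho\sqrt{\alpha_1})^2/(1-\rho^2)$, and symmetrically for $\gamma-\alpha_2$. Under the restriction on $\rho$, the formula for $\hat\Gamma_{12}$ therefore takes the value $\rho$ at $(\alpha_1,\alpha_2,\gamma)$. By continuity, it suffices to prove $\hat\gamma_{12}\stp\gamma$.

Put $c_j=\sqrt{\alpha_j/\gamma}$ and $h=\Gamma^{-1}c$. Then $h_1,h_2>0$ and $\ip{h}{c}=1$. Define
\[
L_i=\min_j\frac{\Lambda(Z_i^j)+\log\theta_j}{c_j^2},\qquad M_i=\min_j\frac{Z_i^j}{c_j},\qquad A_i=h_1Z_i^1+h_2Z_i^2 .
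\]
The variable $A_i$ is standard normal, $\E A_iZ_i^j=c_j$, and $A_i\ge M_i$. As any one of $L_i$, $M_i$ and $\min_jX_i^j$ tends to infinity, so do the others, and then
\[
L_i\sim M_i^2/2,\qquad \gamma\log\min_jX_i^j-L_i\to0,
\]
uniformly in $(Z_i^1,Z_i^2)$. It is thus enough to show that $L_{(k+1)}\stp\infty$ and that Lemma~\ref{lem:stein}(ii) applies to these $L_i$ and $A_i$.

If $j$ attains the minimum in $L_l$, then
\[
\D_iL_l=\frac{\lambda(Z_l^j)\,\E A_iZ_l^j}{c_j^2\,\lambda(A_i)},\qquad\lambda(Z_l^j)\sim c_j\sqrt{2L_l}\quad\text{as }L_l\to\infty .
\]
Hence \eqref{eq:H} holds for large $b$, and $\D_iL_i\sim M_i/A_i$ as $L_i\to\infty$. The two averages of $r_{il}$ in Lemma~\ref{lem:stein}(ii) tend to zero by hypothesis. Let $p=\lfloor n/(8k)\rfloor$ and $t=\sqrt{2\log p}$. For each $\eta>0$, the expected number of $i$ with $A_i>(1+\eta)t$ is $o(k)$. So $\Av|\D_iL_i-1|\stp0$ will follow once we show
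\begin{equation}\label{eq:level}
\P\bigl(M_{(k+1)}\ge(1-\eta)t\bigr)\to1\qquad\text{for every }\eta>0.
\end{equation}

Fix $\varepsilon>0$. For large $n$, Lemma~\ref{lem:group}(i) provides $4k$ disjoint groups of size $p$ within which $r_{il}\le\varepsilon$ for $i\ne l$. Integrating the normal density over $tc+[0,1]^2$ gives $\P(M_i>t)\ge p^{-1}e^{-O(t)}$. For distinct members of one group, with $C_1=(h_1+h_2)^2$,
\[
\P(M_i>t,\,M_l>t)\le\P(A_i+A_l>2t)\le p^{-2+2C_1\varepsilon},
\]
and also $\P(M_i>t)\le1/p$. Let $M^*$ be the maximum of $M_i$ over the group. The second moment method gives $\P(M^*>t)\ge e^{-2C_1\varepsilon t^2}$ for large $n$.

The function $M^*$ is $K$-Lipschitz with $K=1/\min_jc_j$. By \eqref{eq:poinc}, $\E M^*\ge t(1-2K\sqrt{C_1\varepsilon})$ and $\operatorname{Var}M^*\le K^2$. For small $\varepsilon$ it follows that $\P(M^*<(1-\eta)t)\to0$, uniformly over the groups. By Markov's inequality, more than $k$ groups have $M^*\ge(1-\eta)t$ with probability tending to one. This proves \eqref{eq:level}. \qed

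\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:group}
Let $\mathcal A$ be a set of at least $8kp$ indices.
\begin{enumerate}[(i)]
\item Every graph on $\mathcal A$ with degrees at most $k$ has $4k$ disjoint independent sets of size $p$.
\item Let $0\le s<1$ and $0<a<1-s$. There is a function $\delta(p)$, depending only on $a$ and $s$ and tending to zero as $p\to\infty$, such that if $N_n(s)\le k$, then
\[
\P\bigl(|\{i\in\mathcal A:Z_i>\sqrt{2a\log p}\}|\le k\bigr)\le\delta(p).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Build the sets one element at a time. At each stage fewer than $4kp$ indices have been used, and at most $kp$ are adjacent to the set under construction. An admissible index therefore remains.

(ii) Apply (i) to the graph that joins distinct $i$ and $l$ when $\rho_{il}>s$. By Slepian's inequality \cite{Slepian}, the maximum of $Z_i$ over each set stochastically dominates $\sqrt s\,\epsilon_0+\sqrt{1-s}\max_{1\le j\le p}\epsilon_j$, where the $\epsilon_j$ are independent standard normal variables. Let $\delta(p)/2$ be the probability that this variable is at most $\sqrt{2a\log p}$. It tends to zero because $a<1-s$. By Markov's inequality, the probability that at least $2k$ of the $4k$ sets have maximum at most $\sqrt{2a\log p}$ is at most $\delta(p)$.
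\end{proof}

\begin{lemma}\label{lem:closed}
Let $\mathcal E$ be the convex cone of measures on $\R$ with an everywhere finite density of the form $f(x)=\int_\R e^{-\beta x}\kappa(d\beta)$, where $\kappa$ is a non-negative measure. Then $\mathcal E$ is closed in the space of Radon measures under vague convergence.
\end{lemma}

\begin{proof}
Let $f_j(x)\,dx\in\mathcal E$ converge vaguely to $\mu$. By convexity, $f_j(x)\le\int_{x-1/2}^{x+1/2}f_j$. Hence the $f_j$ are uniformly bounded on compact sets. Their representing measures $\kappa_j$ thus have uniformly bounded exponential moments of every order. A subsequence converges weakly to a finite measure $\kappa$, with convergence of all exponential moments. By dominated convergence, $\mu$ has density $\int e^{-\beta x}\kappa(d\beta)$.
\end{proof}

\end{document}
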